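\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\W}{\mathbf W}
\newcommand{\U}{\mathbf U}
\newcommand{\x}{\mathbf x}
\newcommand{\w}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\z}{\mathbf z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\widehat\beta}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\var}{var}

\title{Asymptotic results for nonparametric regression after sufficient dimension reduction with a growing number of predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

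\begin{document}
\maketitle

\begin{abstract}
Regression on many predictors often starts by replacing them with a few sufficient linear combinations. When the number $p$ of predictors is fixed and the $d$ combinations are estimated at rate $\sqrt n$, kernel regression on the estimated combinations is known to have the same limit law as the oracle that uses the true ones. In this paper we remove both restrictions. Starting from any consistent estimator of the reduction, we construct a corrected kernel estimator and prove that it is asymptotically normal, with the oracle variance plus an explicit second term. With bandwidth $h$, this holds for $p=o(nh^2)$. At a new observation it holds for $p$ up to $n^{1-\nu}$, for any $\nu>0$. We also determine exactly when estimating the reduction costs nothing: at target points of norm up to $D$, some estimator is asymptotically equivalent to the oracle if and only if $p=o(nh^2)$ and $D^2h^d\to0$.
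\end{abstract}

\section{Introduction}

To predict a real response $Y$ from $\X\in\R^p$ one needs an estimate of $\eta(\x)=\E(Y\mid\X=\x)$, and kernel methods provide a poor one unless $p$ is small. Sufficient dimension reduction (SDR) looks for a $d\times p$ matrix $\beta_0$, with $d<p$, such that $\eta(\x)$ depends on $\x$ only through $\beta_0\x$. This matrix can be estimated from inverse moments \cite{li91}, from a model for the inverse regression \cite{cf08}, or by forward smoothing \cite{hjps01,xia02}. One then smooths in $\R^d$, hoping to do as well as an oracle who knows $\beta_0$.

Forzani, Rodriguez and Sued \cite[Theorem 1]{frs} justify this practice for fixed $p$ and a $\sqrt n$-consistent estimator of $\beta_0$. The plug-in Nadaraya--Watson estimator then has the Gaussian limit of the oracle, unlike what happens in parametric inference after reduction \cite{kim20}. Slower first steps have been studied in the literature on generated covariates. Mammen, Rothe and Schienle \cite{mrs12} expand the plug-in estimator and find a term that is linear in the error of the first step. Wu et al.\ \cite{wu26} propose first order corrections for a scalar generated covariate. Both works require that error to be smaller than the bandwidth.

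Rates of convergence after SDR, without limit laws, are given in \cite{cd10,klv21}. For Gaussian predictors, $d=1$ and $p$ proportional to $n$, a monotone link is estimated at a logarithmic rate in \cite{sui24}. Over classes in which $\beta_0$ need not be identified, a logarithmic loss at a point is unavoidable even for fixed $p$ \cite{ls14,s26}. Equivalence with an oracle in high dimension is known for sparse additive models \cite{gmw}. We know of no limit law for the regression function after SDR that covers the dimensions considered here.

The aim of this work is to obtain that law, and to find the exact range in which the conclusion of \cite{frs} can hold. We ask for no rate from the initial SDR estimator, and the distribution of $\X$ is unknown. As an illustration, take $d=1$, a twice differentiable link and $h\asymp n^{-1/5}$. The oracle can be reproduced at bounded points if and only if $p=o(n^{3/5})$. At points of norm of order $\sqrt p$, which is the size of a new observation, it can be reproduced if and only if $p=o(n^{1/5})$. Beyond this value our expansion has a second Gaussian term, and at such points it remains valid up to $p=n^{1-\nu}$. These gains have a price. The plug-in estimator must be modified, and we need stronger regularity conditions than \cite{frs}, including identification of $\beta_0$.

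The construction borrows three ideas. Alternating between fits of the link and of the reduction comes from \cite{hjps01,xia02}. Estimating the terms of a Taylor expansion by products of independent estimators comes from the theory of smooth functionals \cite{kl23,zlz21}; see also \cite{robins08}. Exchanging the roles of two halves of the sample is the device of \cite{schick86}. Our difficulty is that neither the Taylor coefficients nor nearly unbiased estimators of $\beta_0$ are available, so each has to be produced from the other.

Section \ref{sec:est} defines the estimator. Section \ref{sec:main} gives its limit law, an example, and the necessary and sufficient conditions for equivalence with the oracle. Section \ref{sec:proj} discusses the initial estimator. The proofs are in the Appendix.

\section{Estimating the regression function after a preliminary reduction}\label{sec:est}

Let $(\X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\X,Y)\in\R^{p+1}$. The dimension $p>d$ and the distribution may change with $n$, while $d$ and the smoothness $q\ge2$ are fixed integers. Assume that
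\[
Y=\eta(\X)+\eps,\qquad \E(\eps\mid\X)=0,\qquad \eta(\x)=\xi(\beta_0\x),\qquad \beta_0\beta_0^T=I_d .
\]
Put $\W=\beta_0\X$ and $P_0=\beta_0^T\beta_0$. The target is $\eta(\X_0)$, where the point $\X_0$ is deterministic or random. With $\w_0=\beta_0\X_0$ and $h=h_n$, the oracle is
\begin{equation}\label{oracle}
\widehat\xi(\w_0)=\frac{\sum_{i=1}^nK_i^0Y_i}{\sum_{i=1}^nK_i^0},\qquad K_i^0=K\Big(\frac{\W_i-\w_0}{h}\Big).
\end{equation}
We write $N=nh^d$, and $\cB$ is the closed unit ball of $\R^d$. The norm $\|\cdot\|$ is Euclidean for vectors, matrices, tensors and linear maps, and $\|\cdot\|_\op$ is the operator norm. Ratios with zero denominator are set to zero.

We are given an estimator $\hb$ with orthonormal rows, computed from $\lfloor n/4\rfloor$ observations, such that
\begin{equation}\label{pilot}
\|\hb^T\hb-P_0\|\overset{P}{\to}0 .
\end{equation}
Plugging it into \eqref{oracle} is not enough. For instance, let $\X\sim\mathcal N(e_2,I_p)$, $Y=X_1+\eps$ and $\beta=(\cos\theta,\sin\theta,0,\dots,0)$. Then $\E(Y\mid\beta\X=0)=-\sin\theta\cos\theta$, whereas $\eta(0)=0$. So the plug-in estimator needs $\theta=o(N^{-1/2})$.

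To correct it, let $\cH=\{V\in\R^{d\times p}:V\hb^T=0\}$. When $\hb$ is accurate, exactly one $\beta_*\in\hb+\cH$ has the row space of $\beta_0$, and we can write $\eta(\x)=\xi_*(\beta_*\x)$. For a working value $B\in\hb+\cH$ and $\Delta=\beta_*-B$, Taylor's formula gives
\[
\eta(\x)\approx\xi_*(B\x)+\sum_{k=1}^{q-1}T_k(B\x)[\Delta\x,\dots,\Delta\x],\qquad T_k=\nabla^k\xi_*/k! .
\]
We will subtract an estimate of this sum from the responses and add it back at $\X_0$.

A candidate for the $T_k$ is a list $G=(G_1,\dots,G_{q-1})$, where $G_k(\bu)$ is a $k$-linear form on $\R^d$ that vanishes for $\bu\notin\cB$. Its norm is at most $L$, the constant of Section \ref{sec:main}. We regard $G_1(\bu)$ as a vector. Define
\[
Q(\x;V_1,\dots,V_{q-1})=\sum_{k=1}^{q-1}G_k(B\x)[V_1\x,\dots,V_k\x],
\]
and let $Q^+$ be the same sum without the term $k=1$. Given $(B,G)$ and a block size $m$, we use two least squares routines. Each call uses blocks of observations that have not been used before. Both routines involve a small constant $\lambda>0$.

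\medskip\noindent\textbf{Index fit.}
Let $s=n^{-1/(d+1)}$, and let $\cD$ be the union of the cubes of a grid of side $s$ that lie in $\cB$. Let $\varphi$ be an orthonormal basis, in $L^2(\cD)$, of the functions that are polynomials of degree less than $q$ on each cube. Define the regressor $\Phi$ by
\[
\Phi(\x)^T(t,V)=\one\{B\x\in\cD\}\,\{t^T\varphi(B\x)+G_1(B\x)^TV\x\},\qquad V\in\cH .
\]
The index fit with inputs $V_1,\dots,V_{q-1}$ regresses $Y_i-Q^+(\X_i;V_1,\dots,V_{q-1})$ on $\Phi(\X_i)$ over one block, and returns the $\cH$-component of the coefficient. It returns $0$ if the block average $\widehat S$ of $\Phi\Phi^T$ has an eigenvalue below $\lambda$.

The estimator of $\Delta$ of depth $0$ is $0$. An estimator of depth $\ell+1$ is an index fit whose inputs are $q-1$ separately computed estimators of depth $\ell$. We call an estimator of depth $q-1$ a \emph{copy}. With $q-1$ separately computed copies we form
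\[
\widehat Q(\x)=Q(\x;\Delta_1,\dots,\Delta_{q-1}).
\]

\noindent\textbf{Link fit at scale $g$.}
Compute $\widehat Q$ and take one more block. For $\bu\in\cB$, use the observations with $B\X_i\in\cB$ and $\|B\X_i-\bu\|\le g$ to regress $Y_i-\widehat Q(\X_i)$ on the monomials of degree less than $q$ in $(B\X_i-\bu)/g$. The new $G_k(\bu)$ is the $k$th Taylor coefficient at $\bu$ of the fitted polynomial, projected on the ball of radius $L$. It is set to $0$ if the Gram matrix, divided by $mg^d$, has an eigenvalue below $\lambda$.

\medskip\noindent\textbf{The estimator.}
Let $J=\lceil\log_2n\rceil$ and $m_j=\lfloor n/(24q^qj^2)\rfloor$. Let $\gamma>0$ be a small constant, and let $g_n$ be the scale given in Section \ref{sec:main}. Split the sample into a training half and an evaluation half. Steps 1--3 and the copies in Step 4 use the training half, which is large enough for all the blocks.
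\begin{enumerate}
\item Compute $\hb$. Set $B=\hb$ and $\cA=\{\hb+V:V\in\cH,\ \|V\|\le\gamma^2\}$.
\item For $j=J,\dots,1$, with block size $m_j$, obtain $G$ by a link fit at scale $\gamma$ from $(B,0)$. Then compute one copy $\Delta_1$ from $(B,G)$, and replace $B$ by the projection of $B+\Delta_1$ on $\cA$.
\item Keep $B$ fixed and set $G=0$. For $j=J,\dots,1$, with block size $m_j$, replace $G$ by the link fit at scale $g_n$ from $(B,G)$.
\item With block size $m_1$, compute copies $\Delta_1,\dots,\Delta_{q-1}$ and $\widehat Q$. Let $\bar\Delta$ be the index fit with these inputs whose block is the whole evaluation half. Put
\[
\widehat Q_0=G_1(B\X_0)^T\bar\Delta\X_0+Q^+(\X_0;\Delta_1,\dots,\Delta_{q-1}).
\]
For $i$ in the evaluation half, set $K_i=K\{B(\X_i-\X_0)/h\}$ and $\widetilde Y_i=Y_i-\widehat Q(\X_i)+\widehat Q_0$.
\end{enumerate}
Repeat with the halves exchanged, and define
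\begin{equation}\label{estimator}
\widetilde\eta(\X_0)=\frac{\sum_{i=1}^nK_i\widetilde Y_i}{\sum_{i=1}^nK_i}.
\end{equation}

\section{Assumptions and main results}\label{sec:main}

\subsection{Pointwise expansion and asymptotic normality}

We begin with the conditions on the model. The constants $L\ge1$, $\kappa>0$ and $L_1,L_2,\dots$ do not depend on $n$. The conditions hold for all $\beta\in\R^{d\times p}$ with $\|\beta-\beta_0\|\le1/L$, all $\bu\in\cB$ and all unit vectors $a\in\R^p$.
\begin{enumerate}
\item[A.1] $\beta\X$ has a density $f_\beta$. On $\cB$ it is at least $1/L$ and of class $C^q$, with derivatives of orders $0,\dots,q$ bounded by $L$. We write $f_\W=f_{\beta_0}$.
\item[A.2] On $2\cB$, $\xi$ is of class $C^q$, with derivatives of orders $0,\dots,q$ bounded by $L$. Moreover $\int_\cB\nabla\xi\,\nabla\xi^T\ge I_d/L$.
\item[A.3] $\E(|\eps|^{2+\kappa}\mid\X)\le L$, $\E(\eps^2\mid\X)\ge1/L$ and $\E(|\eta(\X)|^{2+\kappa}\mid\beta\X=\bu)\le L$. The function $\sigma^2(\w)=\E(\eps^2\mid\W=\w)$ is $L$-Lipschitz on $\cB$.
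\item[A.4] $\E(|a^T\X|^k\mid\beta\X=\bu)\le L_k$ for every $k$. If $\beta a=0$, then $\var(a^T\X\mid\beta\X=\bu)\ge1/L$.
\item[A.5] $\mu_\beta(\bu)=\E(\X\mid\beta\X=\bu)$ is $L$-Lipschitz in $(\bu,\beta)$.
\item[A.6] $\X_0$ is independent of the sample, $\|\w_0\|\le1/2$ and $\E(a^T\X_0)^2\le L$.
\end{enumerate}
The kernel is subject to two conditions.
\begin{enumerate}
\item[K.1] $K$ is radial and Lipschitz, vanishes outside $\cB$ and has integral one.
\item[K.2] $\int\bu^\alpha K(\bu)\,d\bu=0$ for $1\le|\alpha|\le q-1$.
\end{enumerate}
Finally, let $h_*=n^{-1/(2q+d)}$. We assume that
\begin{equation}\label{band}
nh^d\to\infty,\qquad nh^{d+2q}=O(1),
\end{equation}
and that we are in one of two regimes.
\begin{enumerate}
\item[R.1] $p=o(nh^2)$. Here we take $g_n=h_*$.
\item[R.2] $p\le n^{1-\nu}$ for some $\nu>0$, $nh^{d+2}\to\infty$ and $p=O_P(\|\X_0\|^2)$. Here we take $g_n=\max\{h_*,(p/n)^{1/4}\}$.
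\end{enumerate}

By translating and rescaling $\X$, any fixed ball can play the role of $\cB$. The lower bounds in A.2 and A.4 say that the reduction is identified on that ball. Condition A.6 admits bounded deterministic points. By A.4 it also admits a new observation, conditioned on $\|\w_0\|\le1/2$.

To describe the limit, regard $d\times p$ matrices as vectors of $\R^{dp}$ and define
\begin{gather*}
\psi(\x)=\one\{\beta_0\x\in\cB\}\,\nabla\xi(\beta_0\x)\{\x-\mu_{\beta_0}(\beta_0\x)\}^T,\qquad
\zeta=\nabla\xi(\w_0)\X_0^T,\\
\cI=\E\{\psi(\X)\psi(\X)^T\},\qquad
\mathcal J=\E\{\eps^2\psi(\X)\psi(\X)^T\},\qquad
\omega(\x)=\zeta^T\cI^+\psi(\x),
\end{gather*}
where $\cI^+$ is the Moore--Penrose inverse. Apart from the indicator, $\eps\psi$ is the usual score for the central mean subspace under constant variance; see \cite{mz14}. By A.1, A.2 and A.4, the range of $\cI$ is $\cH_0=\{V:V\beta_0^T=0\}$, and its eigenvalues there are bounded away from zero and infinity.

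\begin{theorem}\label{main}
Assume \eqref{pilot}, \eqref{band}, A.1--A.6, K.1--K.2, and either R.1 or R.2. Let $\lambda$, and then $\gamma$, be small enough in terms of $d$, $q$ and the constants in A.1--A.5. Then
\begin{equation}\label{expansion}
\widetilde\eta(\X_0)=\widehat\xi(\w_0)+\frac1n\sum_{i=1}^n\omega(\X_i)\eps_i+o_P\Big(\frac1{\sqrt{nh^d}}+\frac{\|\X_0\|}{\sqrt n}\Big).
\end{equation}
Suppose also that $nh^{d+2q}\to0$, and that at least one of $h^d\|\X_0\|^2$ and $1/\|\nabla\xi(\w_0)\|$ is $O_P(1)$. Then
\begin{equation}\label{clt}
\frac{\widetilde\eta(\X_0)-\eta(\X_0)}{v_n}\overset{D}{\to}\mathcal N(0,1),\qquad
v_n^2=\frac{\sigma^2(\w_0)\int K^2}{nh^df_\W(\w_0)}+\frac{\zeta^T\cI^+\mathcal J\cI^+\zeta}{n}.
\end{equation}
The conditional law given $\X_0$ converges in probability to the same limit.
\end{theorem}

For fixed $p$ and a fixed point, R.1 reads $nh^2\to\infty$. This is the side condition imposed in \cite{frs} for $d=1$, and it is automatic for $d\ge2$. The second term of $v_n^2$ is then negligible. We thus obtain the limit law of \cite{frs} for the same bandwidths, with consistency in place of $\sqrt n$-consistency. The expansion \eqref{expansion} also covers the rate optimal bandwidth $h\asymp h_*$.

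In general, the second term of $v_n^2$ has exact order $\|\nabla\xi(\w_0)\|^2\|(I_p-P_0)\X_0\|^2/n$. Take a point with $\|\X_0\|^2\asymp p$ and gradient bounded away from zero. If $ph^d\to\infty$, an interval around $\widetilde\eta(\X_0)$ based on the oracle variance has coverage tending to zero.

The construction is theoretical. Its tuning depends on the constants in the assumptions, and we do not study its numerical behaviour or the estimation of $v_n$.

\subsection{Non linear regression model}

Let $Y=\xi(\beta_0\X)+\eps$, where $\xi$ is a fixed function of polynomial growth that satisfies A.2. Let $\eps$ be independent of $\X$, with a fixed centred nondegenerate law that has $2+\kappa$ moments. Suppose that $\X=\X'+\X''$ with independent summands. Here $\X''\sim\mathcal N(0,\Sigma)$, with eigenvalues bounded away from zero and infinity. The vector $\X'$ is arbitrary, except that each moment of $a^T\X'$ is bounded uniformly in $n$ and in unit $a$. Gaussian predictors with bounded mean have this form, and so do those of inverse regression models with Gaussian errors and a bounded signal.

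Then A.1--A.5 hold. To see this, let $\phi_\beta$ be the density of $\beta\X''$ and let $\Omega=\Sigma\beta^T(\beta\Sigma\beta^T)^{-1}$. For $F$ of polynomial growth,
\[
f_\beta(\bu)\,\E\{F(\X)\mid\beta\X=\bu\}=\E\big[\phi_\beta(\bu-\beta\X')\,F\{\Omega\bu+(I_p-\Omega\beta)\X\}\big].
\]
Suitable choices of $F$, with differentiation under the expectation, give A.1, A.5 and the moment bounds. If $\beta a=0$, conditioning further on $\X'$ shows that $\var(a^T\X\mid\beta\X)$ is at least the smallest eigenvalue of $\Sigma$.

By Anderson's inequality, $\|\X\|$ is stochastically larger than $\|\X''\|$. Hence a new observation satisfies $p=O_P(\|\X_0\|^2)$, as required in R.2.

\subsection{Equivalence with the oracle}

The next result concerns all estimators. In it, the constant matrix $(I_d,0)$ satisfies \eqref{pilot}, so the negative part is not caused by the lack of an initial estimator.

\begin{theorem}\label{iff}
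Assume \eqref{band} and K.1--K.2, let $1\le D_n\le\sqrt p$, and let the constants $L,L_k$ be large enough. Consider all sequences of models that satisfy A.1--A.6, $\|\X_0\|\le D_n$ and $\|\beta_0-(I_d,0)\|\to0$. An estimator $\check\eta$ such that
\[
\sqrt{nh^d}\,\{\check\eta(\X_0)-\widehat\xi(\w_0)\}\overset{P}{\to}0
\]
along every such sequence exists if and only if
\[
p=o(nh^2)\qquad\text{and}\qquad D_n^2h^d\to0 .
\]
In that case \eqref{estimator} is such an estimator.
\end{theorem}

The first condition says that the error $\sqrt{p/n}$ in the reduction is smaller than the bandwidth. The second says that the error $D_n/\sqrt n$ in the location $\w_0$ is smaller than the standard deviation of the oracle.

\section{Projections}\label{sec:proj}

SDR methods estimate the projection $P_0$, and \eqref{pilot} refers only to this projection. Any orthonormal basis of the estimated subspace can therefore serve as $\hb$. For example, under the conditions of \cite{lzl18}, sliced inverse regression is consistent whenever $p=o(n)$.

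In the proofs it is convenient to align the bases. Replacing $\beta_0$ by $O\beta_0$, with $O$ orthogonal, leaves the assumptions unchanged. It also leaves \eqref{oracle}, $\omega$ and $v_n$ unchanged, because $K$ is radial. Let $c_1,\dots,c_d\in[0,1]$ be the singular values of $\beta_0\hb^T$, and choose $O$ so that $O\beta_0\hb^T$ is positive semidefinite. Then
\begin{equation}\label{align}
\|\hb-O\beta_0\|^2=2\sum_j(1-c_j)\le2\sum_j(1-c_j^2)=\|\hb^T\hb-P_0\|^2 .
\end{equation}

\section{Appendix}

\subsection{Proof of Theorem \ref{main}}

We study one choice of the training half. By conditioning and \eqref{align}, we may take $\hb$ deterministic with $\|\hb-\beta_0\|\to0$. Put $\Gamma=\beta_0\hb^T$. Then $\|\Gamma\|_\op\le1$, $\Gamma\to I_d$, $\beta_*=\Gamma^{-1}\beta_0$ and $\xi_*(\bu)=\xi(\Gamma\bu)$. So $\xi_*$ obeys the derivative bounds of A.2, and $T_1-\nabla\xi\to0$ uniformly on $\cB$. Take $\gamma\le1/(2L)$. For large $n$ we have $\beta_*\in\cA$, and A.1--A.5 apply to every $B\in\cA$.

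All bounds are for large $n$ and block sizes between $n/\log^3n$ and $n$. The positive constants $C,c$ do not depend on $n$, $\gamma$, $B$, $G$ or the block sizes. For fixed $B\in\cA$, let $\U=B\X$ and $\delta=\|\Delta\|$, so that $\delta\le2\gamma^2$. Define
\begin{gather*}
e(\bu)^2=\sum_{k=1}^{q-1}\delta^{2k}\|G_k(\bu)-T_k(\bu)\|^2,\qquad \tau^2=\delta^2+\frac pm+s^{2q},\\
b^2=\int_\cB e^2+\tau^{2q}+s^{2q},\qquad
\bar b^2=\sup_{\bu\in\cB}\E\,e(\bu)^2+\tau^{2q}+s^{2q}.
\end{gather*}
The expectation in $\bar b$ is over $G$, when $G$ is random. Note that $b\le C\tau\le C$ and $\E b^2\le C\bar b^2$.

We need three results, which are proved after the theorem. The first describes the index fit. For a block of size $m'$, write $H:\R^{m'}\to\cH$ for the linear map that takes the responses of that regression to its output, and $\boldsymbol\eps$ for the vector of errors of the block.

\begin{proposition}\label{index}
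Fix $B$ and $G$. For every linear map $M$ from $\cH$ to a Euclidean space, a copy satisfies
\begin{equation}\label{copy}
\E\|M(\Delta_1-\Delta)\|^2\le C\{\|M\|^2/m+\|M\|_\op^2b^2\},\qquad \E\|\Delta_1\|^2\le C\tau^2 .
\end{equation}
An index fit $\bar\Delta$ on a block of size $m'\ge m$, with $q-1$ copies as inputs, satisfies
\begin{equation}\label{last}
\E\|M(\bar\Delta-\Delta-H\boldsymbol\eps)\|^2\le C\{\tau^2\|M\|^2/m+\|M\|_\op^2b^2\}.
\end{equation}
Moreover, $S=\E\,\Phi(\X)\Phi(\X)^T$ satisfies $\|S\|_\op\le C$ and $\|\widehat S-S\|_\op\overset{P}{\to}0$. If $\int_\cB\|G_1-T_1\|^2\le c$, then $S\ge2\lambda I$.
\end{proposition}

The second result bounds local averages of $\Lambda(\X)=\eta(\X)-\widehat Q(\X)-\xi_*(\U)$.

\begin{proposition}\label{local}
Fix $B$, and let $G$ be independent of the blocks used for $\widehat Q$. Let $\chi$ be a function with $|\chi|\le C$ that vanishes outside a subset of $\cB$ of volume at most $Cg^d$. For $m'$ further independent observations,
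\[
\E\Big\{\frac1{m'g^d}\sum_{i=1}^{m'}\chi(\U_i)\Lambda(\X_i)\Big\}^2\le C\Big\{\bar b^2+\frac1m+\frac{\tau^2}{m'g^d}\Big\}.
\]
\end{proposition}

Put $\delta_n=\sqrt{p/n}+s^q$. Let $r_n=N^{-1/2}$ under R.1, and $r_n=N^{-1/2}+\sqrt{p/n}$ under R.2. By \eqref{band}, $h=O(h_*)$ and $h_*^q=O(N^{-1/2})$. Also $s=o(h_*)$ and $s^q\le n^{-1/d}=o(h)$. In both regimes, therefore,
\begin{equation}\label{rates}
\delta_n=o(g_n),\qquad h^q=O(r_n),\qquad \delta_ng_n^{q-1}+s^q+N^{-1/2}\delta_n/h=o(r_n),
\end{equation}
and $r_n=O_P(N^{-1/2}+\|\X_0\|/\sqrt n)$. The third result describes the two loops.

\begin{proposition}\label{loops}
The output of Step 2 satisfies $\E\|B-\beta_*\|^2\le C\delta_n^2$. If $B$ is deterministic with $\delta=O(\delta_n)$, the output of Step 3 satisfies
\[
\sup_{\bu\in\cB}\E\|G_k(\bu)-T_k(\bu)\|^2\le Cg_n^{2(q-k)},\qquad 1\le k<q .
\]
\end{proposition}

\subsubsection{Proof of Theorem \ref{main}}

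By Proposition \ref{loops} and conditioning, we may take $B$ deterministic with $\delta=O(\delta_n)$. In Step 4 we then have $\tau=O(\delta_n)$ and $\bar b=O(\delta_ng_n^{q-1}+s^q)=o(r_n)$. By A.6, $\|\Delta\X_0\|=O_P(\delta)$. Thus $\bu_0=B\X_0=\Gamma^{-1}\w_0-\Delta\X_0$ satisfies $\bu_0-\w_0\overset{P}{\to}0$.

Let $I$ be the evaluation half. We will show that
\begin{gather}
\frac1N\sum_{i\in I}K_i=\tfrac12f_\W(\w_0)+o_P(1),\label{c1}\\
\frac1N\sum_{i\in I}K_i\{Y_i-\widehat Q(\X_i)-\xi_*(\bu_0)\}=\frac1N\sum_{i\in I}K_i^0\{Y_i-\xi(\w_0)\}+o_P(r_n),\label{c2}\\
\xi_*(\bu_0)+\widehat Q_0-\eta(\X_0)=\frac1{|I|}\sum_{i\in I}\omega(\X_i)\eps_i+o_P\Big(r_n+\frac{\|\X_0\|}{\sqrt n}\Big).\label{c3}
\end{gather}
Given $\X_0$, the main term on the right of \eqref{c2} has mean $O(h^q)$, by A.1, A.2 and K.2, and variance $O(1/N)$. It is therefore $O_P(N^{-1/2})$. The main term on the right of \eqref{c3} is $O_P(\|\X_0\|/\sqrt n)$, and \eqref{c1} also holds for $K_i^0$. Now $\widetilde Y_i-\eta(\X_0)$ is the sum of the expression in braces on the left of \eqref{c2} and the left side of \eqref{c3}. Adding the two halves and dividing gives \eqref{expansion}.

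\medskip\noindent\textbf{Proof of \eqref{c1}.}
By A.4,
\begin{equation}\label{UW}
\E\big[\|\U-\W\|^2\,\one\{\U\in\cB\text{ or }\W\in\cB\}\big]\le C\|B-\beta_0\|^2\to0 .
\end{equation}
Hence $\int\chi\,(f_B-f_\W)\to0$ for every Lipschitz $\chi$ supported in $\cB$. The differences $f_B-f_\W$ are bounded in $C^q(\cB)$, so the Arzel\`a--Ascoli theorem gives
\begin{equation}\label{dens}
f_B-f_\W\to0\quad\text{in }C^{q-1}(\cB).
\end{equation}
Here and in the proof of \eqref{c2} we condition on $\X_0$, and assume that $\|\Delta\X_0\|=O(\delta_n)$. The left side of \eqref{c1} has mean $f_B(\bu_0)/2+o(1)$ and variance $O(1/N)$. So \eqref{c1} follows from \eqref{dens}.

\medskip\noindent\textbf{Proof of \eqref{c2}.}
The expressions in braces equal $\Lambda(\X_i)+\eps_i+\xi_*(\U_i)-\xi_*(\bu_0)$ and $\eps_i+\xi(\W_i)-\xi(\w_0)$. By Proposition \ref{local} with $g=h$, the contribution of $\Lambda$ is $O_P(\bar b+n^{-1/2}+\tau N^{-1/2})=o_P(r_n)$.

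For the errors, note that $\W-\w_0=\Gamma(\U-\bu_0+\Delta\X-\Delta\X_0)$. If one of $\U-\bu_0$ and $\W-\w_0$ has norm at most $h$, their distance is at most $o(h)+\|\Delta\X\|+\|\Delta\X_0\|$. By K.1, A.1 and A.4, applied to both $B$ and $\beta_0$,
\[
\E(K_i-K_i^0)^2\le h^d\{o(1)+O(\delta_n^2/h^2)\}.
\]
By \eqref{rates}, $N^{-1}\sum_{i\in I}(K_i-K_i^0)\eps_i=o_P(r_n)$.

The two remaining averages have variances $O(h^2/N)$. Their means differ by $(|I|/n)\int K(\bu)F(h\bu)\,d\bu$, where $\w'=\Gamma\bu_0=\w_0+O(\delta_n)$ and
\[
F(\z)=\{\xi(\w'+\Gamma\z)-\xi(\w')\}f_B(\bu_0+\z)-\{\xi(\w_0+\z)-\xi(\w_0)\}f_\W(\w_0+\z).
\]
Write $\xi=\xi_1+\xi_2$, where $\xi_1$ is the Taylor polynomial of degree $q-1$ at $\w_0$, and split $F=F_1+F_2$ accordingly.

We have $F_1(0)=0$, and the derivatives of $F_1$ of order $q$ are $o(1)$ uniformly on $\|\z\|\le h$. Indeed, in Leibniz's formula a term with $q$ derivatives on a density carries a factor $O(h)$, and the other terms cancel in the limit by \eqref{dens}. By K.2, $F_1$ contributes $o(h^q)$.

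Next, $\xi_2(\w_0)=0$ and $\|\nabla\xi_2(\w)\|\le C\|\w-\w_0\|^{q-1}$. Together with \eqref{dens}, this gives, for $\|\z\|\le h$,
\[
|F_2(\z)|\le O\{(h+\delta_n)^{q-1}\}\{\delta_n+o(h)\}+o(h^q)=O(\delta_ng_n^{q-1})+o(h^q).
\]
Both contributions are $o(r_n)$, which proves \eqref{c2}.

\medskip\noindent\textbf{Proof of \eqref{c3}.}
Now $\X_0$ is random again. Suppose that a random $V\in\cH$ is independent of $\X_0$, and that $\E\|MV\|^2\le C(\alpha^2\|M\|^2+\bar b^2\|M\|_\op^2)$ for all $M$. Then
\begin{equation}\label{atpoint}
\|V\X_0\|=O_P(\alpha\|\X_0\|+\bar b).
\end{equation}
To see this, let $\Sigma_0=\E\{\X_0\X_0^T/(\alpha^2\|\X_0\|^2+\bar b^2)\}$ and $MV=V\Sigma_0^{1/2}$. Then $\|M\|^2\le d/\alpha^2$ and, by A.6, $\|M\|_\op^2\le L/\bar b^2$. So $\E\{\|V\X_0\|^2/(\alpha^2\|\X_0\|^2+\bar b^2)\}=\E\|MV\|^2\le C$.

Define $R(\x)=\eta(\x)-\xi_*(B\x)-Q(\x;\Delta,\dots,\Delta)$. The left side of \eqref{c3} equals
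\[
G_1(\bu_0)^T(\bar\Delta-\Delta)\X_0+\{Q^+(\X_0;\Delta_1,\dots,\Delta_{q-1})-Q^+(\X_0;\Delta,\dots,\Delta)\}-R(\X_0).
\]
Since $G$ is independent of $\X_0$, Taylor's formula gives $R(\X_0)=O_P\{\delta^q+e(\bu_0)\}=O_P(\bar b)$. For the middle term we use
\begin{equation}\label{tele}
G_k[\Delta\x,\dots,\Delta\x]-G_k[\Delta_1\x,\dots,\Delta_k\x]
=\sum_{j=1}^kG_k[\Delta_1\x,\dots,\Delta_{j-1}\x,(\Delta-\Delta_j)\x,\Delta\x,\dots,\Delta\x].
\end{equation}
At $\x=\X_0$, the $j$th argument is $O_P(\|\X_0\|/\sqrt n+\bar b)$ by \eqref{copy} and \eqref{atpoint}, and the others are $O_P(\tau)$. As $k\ge2$ and $\tau\to0$, the middle term is negligible. By \eqref{last} and \eqref{atpoint}, we may replace $\bar\Delta-\Delta$ by $H\boldsymbol\eps$ in the first term.

Let $v\in\cH$ represent the functional $V\mapsto G_1(\bu_0)^TV\X_0$. By Propositions \ref{index} and \ref{loops}, with probability tending to one,
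\[
G_1(\bu_0)^T(H\boldsymbol\eps)\X_0=\frac1{|I|}\sum_{i\in I}\widehat\omega(\X_i)\eps_i,\qquad \widehat\omega=\Phi^T\widehat S^{-1}(0,v).
\]
Given $G$, $\X_0$ and the predictors in $I$, the errors are independent and centred, with bounded variances. So it suffices to show that the average of $\{\widehat\omega(\X_i)-\omega(\X_i)\}^2$ over $I$ is $o_P(1)\|\X_0\|^2$. By Proposition \ref{index}, we may replace $\widehat S$ by $S$. By Markov's inequality, we may then replace the average by the squared norm in $L^2(\PP_\X)$.

Let $\Psi V$ be the residual of $\one\{\U\in\cD\}G_1(\U)^TV\X$ after projecting it, in $L^2(\PP_\X)$, on the span of $\varphi(\U)$. Let $\Psi_0V=\langle\psi(\X),V\rangle$. We claim that
\begin{equation}\label{riesz}
\Phi^TS^{-1}(0,v)=\Psi(\Psi^*\Psi)^{-1}v,\qquad \omega=\Psi_0(\Psi_0^*\Psi_0)^{-1}v_0,
\end{equation}
where $v_0\in\cH$ represents $V\mapsto\nabla\xi(\w_0)^TV(I_p-P_0)\X_0$. The first identity is the formula for a partitioned inverse. For the second, $\|VP_0\|=o(1)\|V\|$ on $\cH$, so $V\mapsto V(I_p-P_0)$ is a bijection from $\cH$ to $\cH_0$. It leaves $\langle\psi,V\rangle$ unchanged. Hence $\Psi_0$ is bounded and bounded below, $\omega$ lies in its range, and $\Psi_0^*\omega=v_0$. This proves \eqref{riesz}.

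By Proposition \ref{loops}, $G_1(\bu_0)-\nabla\xi(\w_0)\overset{P}{\to}0$, so $\|v-v_0\|=o_P(1)\|\X_0\|$. It remains to prove that $\|\Psi-\Psi_0\|_\op\to0$ whenever $\int_\cB\|G_1-T_1\|^2\to0$. For $\|V\|=1$, write
\[
\one_\cD(\U)G_1(\U)^TV\X=\one_\cD(\U)G_1(\U)^TV\{\X-\mu_B(\U)\}+\one_\cD(\U)G_1(\U)^TV\mu_B(\U).
\]
The second summand is within $o(1)$ of the span of $\varphi(\U)$, because $T_1^TV\mu_B$ is Lipschitz by A.2, A.4 and A.5. The first summand is orthogonal to that span, so we only need to compare it with $\Psi_0V$.

By \eqref{UW} and A.1, the indicators of $\{\U\in\cD\}$ and $\{\W\in\cB\}$ agree with probability tending to one. When both equal one, $G_1(\U)-\nabla\xi(\W)$ and $\mu_B(\U)-\mu_{\beta_0}(\W)$ tend to zero in probability. Thus the difference between the first summand and $\Psi_0V$ tends to zero in probability, uniformly in $V$. Its fourth moment is bounded by A.4, so it tends to zero uniformly in $L^2$. This proves \eqref{c3}.

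\medskip\noindent\textbf{Proof of the asymptotic distribution \eqref{clt}.}
Let $\varrho=\|\cI^+\zeta\|$, which has exact order $\|\nabla\xi(\w_0)\|\,\|(I_p-P_0)\X_0\|$. By A.3, $v_n^2\asymp1/N+\varrho^2/n$. Since $\|P_0\X_0\|\le1/2$, either additional condition makes the remainder in \eqref{expansion} $o_P(v_n)$. As $h^q=o(N^{-1/2})$,
\[
\widetilde\eta(\X_0)-\eta(\X_0)=\sum_{i=1}^n\Big\{\frac{K_i^0}{Nf_\W(\w_0)}+\frac{\omega(\X_i)}n\Big\}\eps_i+o_P(v_n).
\]
Condition on $\X_0$. By A.4, $\E(|\omega(\X)|^k\mid\W)=O(\varrho^k)$ for every $k$. The variances of the two parts of the sum add up to $v_n^2\{1+o(1)\}$, and their covariance is $O(\varrho/n)=O(h^{d/2}v_n^2)$. The absolute moments of order $2+\kappa$ of the summands add up to
\[
O(N^{-1-\kappa}+\varrho^{2+\kappa}n^{-1-\kappa})=o(v_n^{2+\kappa}).
\]
These bounds are uniform in $\X_0$. Lyapunov's theorem gives the conditional statement, and hence also \eqref{clt}. \qed

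\subsubsection{Proof of Proposition \ref{index}}

In both regimes $p+s^{-d}\le Cn^{1-\nu}$ for some $\nu>0$. The following bound will be used twice.

\begin{proposition}\label{matrix}
Let $\z_1,\dots,\z_m$ be independent copies of a vector $\z$ of dimension $O(n)$. Suppose that $\|\E\z\z^T\|_\op\le C$ and that $\E\|\z\|^{2k}=O(n^{(1-\nu)k})$ for every $k$. Then $\E\|m^{-1}\sum_i\z_i\z_i^T\|_\op\le C+1$ and, for every $r>0$,
\[
\PP\Big(\Big\|\frac1m\sum_i\z_i\z_i^T-\E\z\z^T\Big\|_\op>\frac1{\log n}\Big)=O(n^{-r}).
\]
\end{proposition}

\begin{proof}
Let $t=n^{1-\nu/2}$. Both $\PP(\|\z\|^2>t)$ and $\E\|\z\|^2\one\{\|\z\|^2>t\}$ are smaller than any power of $1/n$. So we may replace $\z$ by $\z\one\{\|\z\|^2\le t\}$.

The matrix Bernstein inequality \cite[Theorem 1.4]{tropp} concerns independent centred symmetric matrices $Z_i$ of order $k$ with $\|Z_i\|_\op\le t$. It gives
\[
\PP\Big(\Big\|\sum_iZ_i\Big\|_\op\ge y\Big)\le2k\exp\Big\{-\frac{y^2/2}{\|\sum_i\E Z_i^2\|_\op+ty/3}\Big\}.
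\]
For $Z_i=\z_i\z_i^T-\E\z\z^T$ we have $\|\sum_i\E Z_i^2\|_\op\le Cmt$. Taking $y=m/(2\log n)$ gives the tail bound. The bound on the expectation follows, since the truncated average has norm at most $t$.
\end{proof}

\noindent\textbf{The Taylor remainder.}
The difference $\eta(\X)-\xi_*(\U)-\sum_kT_k(\U)[\Delta\X,\dots,\Delta\X]$ is bounded by $C\{1+|\eta(\X)|\}\|\Delta\X\|^q$ on $\{\U\in\cB\}$. This is Taylor's formula when $\|\Delta\X\|\le1$, and the triangle inequality otherwise. H\"older's inequality, A.3 and A.4 give
\begin{equation}\label{rem}
\E\{R(\X)^2\mid\U=\bu\}\le C\{\delta^{2q}+e(\bu)^2\},\qquad\bu\in\cB .
\end{equation}

\noindent\textbf{The Gram matrix.}
By A.1 and A.4, $\|S\|_\op\le C$. Since $\|\varphi\|^2\le Cs^{-d}$, Proposition \ref{matrix} applies to $\Phi(\X)$.

If $\hb a=0$, then $\|Ba\|\le\|a\|/2$. Because $BB^T\ge I_d$, the projection of $a$ on the row space of $B$ has norm at most $\|a\|/2$. So A.4 gives $\var(a^T\X\mid\U)\ge3\|a\|^2/(4L)$ on $\{\U\in\cB\}$. Taking $a=V^TG_1(\U)$, we obtain
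\[
\E\{\Phi(\X)^T(t,V)\}^2\ge c\int_\cD\|V^TG_1\|^2 .
\]
By A.2, $\int_\cD T_1T_1^T\ge I_d/(2L)$. Hence the right side is at least $c\|V\|^2$ when $\int_\cB\|G_1-T_1\|^2$ is small enough. Also, by A.1 and A.4,
\[
\|t\|^2\le C\,\E\{\Phi(\X)^T(t,V)\}^2+C\|V\|^2 .
\]
Thus $S\ge2\lambda I$ in this case, provided $\lambda$ is small enough. Let $\mathcal F$ be the event that $\widehat S$ has an eigenvalue below $\lambda$. For every $G$ we conclude that $\PP(\mathcal F)\le C\int_\cB\|G_1-T_1\|^2+s^{2q}$, and so $\delta^2\PP(\mathcal F)\le Cb^2$.

\medskip\noindent\textbf{Induction on the depth.}
We show that an estimator $V$ of depth $\ell\le q-1$ satisfies
\begin{equation}\label{ind}
\E\|M(V-\Delta)\|^2\le C\{\|M\|^2/m+\|M\|_\op^2(b^2+\tau^{2\ell+2})\}\quad\text{for all }M .
\end{equation}
With $M$ the identity, \eqref{ind} implies $\E\|V\|^2\le C\tau^2$. For $\ell=0$, \eqref{ind} holds because $\delta\le\tau$.

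Assume \eqref{ind}, and let $V'$ be an index fit on a block of size $m'\ge m$, with inputs $V_1,\dots,V_{q-1}$ of depth $\ell$. Choose $t$ with $|\xi_*-t^T\varphi|\le Cs^q$ on $\cD$. When $\U_i\in\cD$, the $i$th response of the regression is $\Phi(\X_i)^T(t,\Delta)+\eps_i+y_i+y_i'$, where
\[
y_i=R(\X_i)+\xi_*(\U_i)-t^T\varphi(\U_i),\qquad
y_i'=Q^+(\X_i;\Delta,\dots,\Delta)-Q^+(\X_i;V_1,\dots,V_{q-1}).
\]
Set $y_i=y_i'=0$ for the other observations, which do not affect the fit. Then
\begin{equation}\label{split}
V'-\Delta=H\boldsymbol\eps+Hy+Hy'-\Delta\one_{\mathcal F},\qquad \|H\|_\op^2\le1/(\lambda m').
\end{equation}
Conditioning on the predictors gives $\E\|MH\boldsymbol\eps\|^2\le C\|M\|^2/m'$. By \eqref{rem} and the bound on $\PP(\mathcal F)$, the second and fourth terms contribute at most $C\|M\|_\op^2b^2$.

By \eqref{tele}, $y'$ is a sum of vectors $\Theta(\Delta-V_j)$, indexed by $2\le k<q$ and $j\le k$. Here $\Theta:\cH\to\R^{m'}$ is linear and depends only on the block and on $V_1,\dots,V_{j-1}$. Moreover,
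\[
\|\Theta\|_\op^2\le L^2\Big\|\sum_i\z_i\z_i^T\Big\|_\op,\qquad
\z_i=\one_\cD(\U_i)\,\|\Delta\X_i\|^{k-j}\prod_{l<j}\|V_l\X_i\|\;\X_i .
\]
Given the inputs, A.4 allows us to apply Proposition \ref{matrix} to $\z_i$ divided by $\delta^{k-j}\prod_{l<j}\|V_l\|$. (If this factor vanishes, then $\Theta=0$.) Since the inputs are independent,
\[
\E\|H\Theta\|_\op^2\le C\delta^{2(k-j)}\prod_{l<j}\E\|V_l\|^2\le C\tau^2 .
\]
The map $MH\Theta$ is independent of $V_j$, so we may use it in \eqref{ind}. This yields
\[
\E\|MHy'\|^2\le C\tau^2\{\|M\|^2/m+\|M\|_\op^2(b^2+\tau^{2\ell+2})\}.
\]
With \eqref{split}, we get \eqref{ind} at depth $\ell+1$. At depth $q-1$, \eqref{ind} is \eqref{copy}. With inputs of that depth, the bounds for the last three terms of \eqref{split} give \eqref{last}. \qed

\subsubsection{Proof of Proposition \ref{local}}

Condition first on $G$, and let $\E'$ denote expectation over $\X$ alone. Given the copies, the second moment of the average is at most
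\[
\{g^{-d}\,\E'\chi(\U)\Lambda(\X)\}^2+\frac1{m'g^{2d}}\,\E'\chi(\U)^2\Lambda(\X)^2 .
\]
The function $\Lambda$ is the sum of $R$ and the terms in \eqref{tele} with $1\le k<q$. By \eqref{rem}, A.4 and $\E\|\Delta_l\|^2\le C\tau^2$, the second summand has expectation at most $C\tau^2/(m'g^d)$.

In the first summand, the Cauchy--Schwarz inequality and \eqref{rem} bound the contribution of $R$ by $Cg^{-d}\int_{\{\chi\ne0\}}(\delta^{2q}+e^2)$. Each term of \eqref{tele} contributes the square of a linear functional of $\Delta-\Delta_j$. This functional is independent of $\Delta_j$ and has norm at most $C\prod_{l<j}\|\Delta_l\|$. The two norms in \eqref{copy} coincide for a functional, so the expected square is at most $C(1/m+b^2)$. Averaging over $G$ completes the proof. \qed

\subsubsection{Proof of Proposition \ref{loops}}

\noindent\textbf{One link fit.}
Let $G'$ be the link fit at scale $g\le1$ from $(B,G)$. We claim that
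\begin{equation}\label{link}
\sup_{\bu\in\cB}\sum_{k=1}^{q-1}g^{2k}\,\E\|G_k'(\bu)-T_k(\bu)\|^2\le C\Big\{g^{2q}+\frac1{mg^d}+\bar b^2\Big\},
\end{equation}
where $\bar b$ refers to $G$. The window around $\bu$ contains a ball of radius $g/2$. By A.1, the normalised Gram matrix has mean at least $2\lambda I$ if $\lambda$ is small enough. Its order is fixed, so by Chebyshev's inequality it fails the eigenvalue test with probability at most $C/(mg^d)$. On that event the error is bounded.

Otherwise, let $\pi_i$ be the vector of monomials, set to zero outside the window. The fitted coefficients differ from those of the Taylor polynomial of $\xi_*$ at $\bu$ by at most
\[
\frac1\lambda\Big\|\frac1{mg^d}\sum_i\pi_i\{\eps_i+\Lambda(\X_i)+O(g^q)\}\Big\| .
\]
The first and third parts have second moments at most $C\{g^{2q}+1/(mg^d)\}$. Proposition \ref{local} bounds the second part. Projection on the ball of radius $L$ does not increase the error, and \eqref{link} follows.

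\medskip\noindent\textbf{Step 2.}
Condition on the current $B$, for which $\delta\le2\gamma^2\le\gamma$. For $G=0$ we have $\bar b^2\le C\gamma^4+o(1)$, uniformly over the rounds. By \eqref{link} with $g=\gamma$, the output of the link fit satisfies
\[
\sup_{\bu}\E\,e(\bu)^2\le C(\delta/\gamma)^2\{\gamma^4+o(1)\}\le C\gamma^2\delta^2 .
\]
Projection on the convex set $\cA$ does not increase the distance to $\beta_*$. By \eqref{copy} with $M$ the identity, the next value $B'$ satisfies
\[
\E\|B'-\beta_*\|^2\le C\{\gamma^2\delta^2+\delta^{2q}+p/m_j+s^{2q}\}\le\tfrac12\delta^2+Cj^2\delta_n^2,
\]
provided $\gamma$ is small enough. After the rounds $j=J,\dots,1$, the mean squared error is at most $2^{-J}+C\delta_n^2\sum_j2^{1-j}j^2\le C\delta_n^2$.

\medskip\noindent\textbf{Step 3.}
Write $g=g_n$. Let $a_j$ be the left side of \eqref{link} after round $j$, and let $a_{J+1}\le C$ be its value for $G=0$. We have $\delta=o(g)$, $s\le g$, $p/n\le g^2$ and $1/(ng^d)\le g^{2q}$. Hence \eqref{link} gives
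\[
a_j\le Cj^{2q}g^{2q}+C(\delta/g)^2a_{j+1}\le Cj^{2q}g^{2q}+\tfrac12a_{j+1}.
\]
Since $2^{-J}\le1/n\le g^{2q}$, we conclude that $a_1\le Cg^{2q}$. \qed

\subsection{Proof of Theorem \ref{iff}}

If both conditions hold, apply \eqref{expansion} with $\hb=(I_d,0)$. Its second term is $O_P(D_n/\sqrt n)=o_P(N^{-1/2})$, which proves sufficiency.

For necessity we use the methods of Fano and Assouad \cite[Chapter 2]{tsy}. Take $\X\sim\mathcal N(0,I_p)$, an independent $\eps\sim\mathcal N(0,1)$, and a fixed smooth nonzero $\xi$ supported in $\cB$. Such a $\xi$ cannot be constant along any direction, so A.1--A.5 hold for large constants. Suppose that $\check\eta$ exists. By choosing the worst model for each $n$, we see that its convergence is uniform over each of the finite families below. Recall that $h=O(h_*)$ decays polynomially.

\medskip\noindent\textbf{Necessity of $p=o(nh^2)$.}
Assume that $p\ge c_0nh^2$ along a subsequence. Take $\X_0=0$, and let $\xi$ vanish on $\frac12\cB$. Let $\mathcal V$ be a maximal $\frac12$-separated subset of the unit ball of $\R^{p-d}$, so that $|\mathcal V|\ge2^{p-d}$. Put $t=\alpha h$, with $\alpha>0$ small. For $v\in\mathcal V$, let $\beta_v$ have first row
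\[
\big(\sqrt{1-t^2\|v\|^2},\,0,\dots,0,\,tv^T\big)
\]
and other rows $e_2^T,\dots,e_d^T$. Distinct matrices are at distance between $t/2$ and $3t$. Write $\widehat\xi_v$ for the oracle that uses $\beta_v$.

Let $\mathcal S=\{\x:\|(I_d,0)\x\|\le1/4\}$. The event
\[
\mathcal E_v=\Big\{\max_i\|\beta_v\X_i-(I_d,0)\X_i\|\le1/8\Big\}
\]
has probability tending to one, uniformly in $v$. On it, the observations in $\mathcal S$ have $\xi(\beta_v\X_i)=0$, and only they receive weight in $\widehat\xi_v$. We may therefore replace the regression function by $\xi(\beta_v\x)\one\{\x\notin\mathcal S\}$, at a cost $o(1)$ in total variation.

Draw $v$ uniformly from $\mathcal V$, and then the sample. Draw $v'$ from the posterior distribution of $v$, independently of $v$ given the sample. The sample has the same joint law with $v'$ as with $v$. So $\check\eta$ is close to both oracles, and
\begin{equation}\label{contra}
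\sqrt N(\widehat\xi_v-\widehat\xi_{v'})\overset{P}{\to}0 .
\end{equation}
The Kullback--Leibler divergences between the laws of the sample are at most $Cnt^2$. For small $\alpha$, this is at most $0.1\log|\mathcal V|$. With $\pi=\PP(v'=v)$, Fano's inequality gives
\[
(\pi-0.1)\log|\mathcal V|\le-\pi\log\pi-(1-\pi)\log(1-\pi).
\]
Since $|\mathcal V|\ge2$, this forces $\pi\le0.9$.

The posterior depends only on the list $\mathcal O$ of the observations outside $\mathcal S$, with their indices. Given $(\mathcal O,v,v')$, the other observations are therefore independent. Their predictors have the law of $\X$ given $\X\in\mathcal S$, and their responses are standard normal and independent of the predictors. Their number is $n\PP(\X\in\mathcal S)\{1+o_P(1)\}$.

Both oracles have denominator $N\{(2\pi)^{-d/2}+o_P(1)\}$, where now $\pi$ is the usual constant. Condition also on all the predictors. On an event of probability tending to one, the variable in \eqref{contra} is then centred normal, with variance at least
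\begin{equation}\label{varlow}
\frac cN\sum_{i:\,\X_i\in\mathcal S}K(\beta_v\X_i/h)^2\,\one\{\|\beta_{v'}\X_i\|>h\}.
\end{equation}
Fix $v\ne v'$. Given $\beta_v\X$, the first coordinate of $\beta_{v'}\X$ is normal with standard deviation at least $\alpha h/3$. Hence $\E[K(\beta_v\X/h)^2\one\{\|\beta_{v'}\X\|>h\}]\ge c(\alpha)h^d$. The part of this expectation with $\X\notin\mathcal S$ is smaller than any power of $1/n$. By Chebyshev's inequality, \eqref{varlow} is bounded away from zero with probability at least $0.1-o(1)$. This contradicts \eqref{contra}.

\medskip\noindent\textbf{Necessity of $D_n^2h^d\to0$.}
By the first part we may assume that $p=o(n)$. Suppose that $D_n^2h^d\ge c_0$ along a subsequence, and put $t=1/(D_n\sqrt N)\le(c_0n)^{-1/2}$. Let $\xi(\w)=w_1$ on $\frac12\cB$. For $v\in\{0,1\}^{p-d}$, let the first row of $\beta_v$ be the unit vector proportional to $(1,0,\dots,0,tv^T)$, with the other rows as before. Let $\X_0=D_ne_{d+j}$, with $j$ uniform on $\{1,\dots,p-d\}$. Then A.6 holds, and $\|\beta_v-(I_d,0)\|\le t\sqrt p\to0$.

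Fix $j$ and a vector $v$ with $v_j=0$. Let $v'$ be obtained by changing $v_j$ to $1$. The first rows of $\beta_v$ and $\beta_{v'}$ form an angle $\theta=t\{1+o(1)\}$. At $\x_0=D_ne_{d+j}$, the oracles $\widehat\xi_v$ and $\widehat\xi_{v'}$ are centred at $0$ and at $\w'=N^{-1/2}\{1+o(1)\}e_1$, respectively. All the estimates that follow are uniform in $j$ and $v$.

Work under the law $\PP_v$ of the sample. With probability tending to one, each observation with weight in either oracle has $\beta_v\X_i\in\frac12\cB$. For these observations,
\[
\eta(\X_i)=(\beta_v\X_i)_1=\cos\theta\,(\beta_{v'}\X_i)_1+\sin\theta\,Z_i,
\]
where $Z_i$ is standard normal and independent of $\beta_{v'}\X_i$. The kernel average of the terms $\sin\theta\,Z_i$ is $O_P(\theta N^{-1/2})$. Since $K$ is radial,
\[
\frac1N\sum_iK\Big(\frac{\beta_{v'}\X_i-\w'}h\Big)(\beta_{v'}\X_i-\w')
\]
has mean $O(h\|\w'\|)$ and standard deviation $O(hN^{-1/2})$. The same holds for $\beta_v$ with centre $0$. Given the predictors, $\sqrt N(\widehat\xi_{v'}-\widehat\xi_v)$ is therefore normal with mean $1+o_P(1)$. It exceeds $1/2$ with probability at least $1/2-o(1)$.

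Let $\mathcal G_v=\{\sqrt N|\check\eta(\x_0)-\widehat\xi_v|>1/4\}$. If $\PP_v(\mathcal G_v)\le1/8$, it follows that $\PP_v(\mathcal G_{v'})\ge1/4$. The divergence between the two laws is $\mathrm{KL}(\PP_v,\PP_{v'})\le Cn\theta^2=O(1)$, and every event $\mathcal G$ satisfies
\[
\PP_v(\mathcal G)\log\{1/\PP_{v'}(\mathcal G)\}\le\mathrm{KL}(\PP_v,\PP_{v'})+\log2 .
\]
In all cases, then, $\PP_v(\mathcal G_v)+\PP_{v'}(\mathcal G_{v'})\ge c$. Averaging over $j$ and over these pairs, we find a $v$ for which
\[
\PP_v\big(\sqrt N\,|\check\eta(\X_0)-\widehat\xi(\w_0)|>1/4\big)\ge c/2 .
\]
This contradicts the assumed property of $\check\eta$. \qed

\end{document}
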